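\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\sX}{\boldsymbol{\mathcal{X}}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\event}[1]{\langle #1\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Breaking mutual exclusivity in rankings\\ with arbitrary counts and interleavings}
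\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphical model over statistics of a ranking can be parameterized freely when every combination of their values is attained, that is, when the statistics break the mutual exclusivity constraints (MEC) of permutations. P\'erez (2026) proved that a vector with one relative rank per item breaks MEC exactly when its variable graph is acyclic.
We characterize this property for arbitrary overlapping collections of \emph{comparison counts} and \emph{interleavings}, under any set of known pairwise preferences. The class contains relative ranks with any number of reference sets per item, Kendall distances, Mann--Whitney statistics, partial rankings and riffle interleavings. Such a collection breaks MEC if and only if its extreme realizations are attained, if and only if it has no \emph{conflict cycle}. In that case a greedy procedure turns any realization into a ranking without backtracking. The criterion can be tested in linear time for relative ranks and interleavings, and is coNP-complete in general. We also determine which collections split the ranking space into events of equal size, and show that hierarchical riffle decompositions are the only bijective encodings in the class.
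\end{abstract}

\section{Introduction}

A probability model for rankings of $n$ items must distribute its mass over $n!$ outcomes, and practical models do so through a few statistics. The Mallows model uses a Kendall distance~\citep{mallows}. The repeated insertion model uses the rank of each item among those inserted before it~\citep{doignon}. Riffle-independent models use partial rankings and interleavings~\citep{huang}, and recursive inversion models count the discordant pairs between sibling subtrees of a tree~\citep{meek}.

To describe the dependence among such statistics by a Bayesian network with unconstrained parameters, every combination of their values has to come from some ranking. In the terminology of \citet{perez}, the statistics must \emph{break the mutual exclusivity constraints} (MEC). The central theorem of that work settles the question for vectors that record, for each item $v$, its rank relative to a single reference set $P_v$. Such a vector breaks MEC if and only if the graph with arcs from $P_v$ to $v$ is acyclic \citep[Theorem~2.5]{perez}. To our knowledge this is the most general characterization available. It does not cover Kendall distances, comparisons between two groups, or an item with two reference sets. Its proof inserts the items one by one so that each insertion settles one statistic, and for the statistics just listed such an insertion order need not exist.

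Neighboring questions have been studied in combinatorics. Orderings with one-sided bounds on the number of earlier neighbors of each vertex can be found greedily, whereas prescribing these numbers exactly is NP-complete in directed graphs~\citep{kiraly,borsik}. Edge-colored graphs without properly colored cycles, or without rainbow cycles when the color classes are complete multipartite, have a recursive structure~\citep{yeo,nguyen}. Closest in spirit to our result is the $\alpha$-ham-sandwich theorem~\citep{barany,steiger,borzechowski}, which derives cuts with intermediate counts from the existence of all extreme cuts. Its discrete form concerns $d$ point sets in $\mathbb{R}^d$ under a general position assumption, and the cut passes through a point of each set. Pairwise comparisons are far from general position and rankings allow no ties, so it does not apply here.

In this work, we characterize when MEC is broken for any collection of the statistics above, however they overlap. In place of insertions, we build a ranking from the top down. At each step, every statistic can protect its target value by imposing one of its own \emph{extreme} values for that step alone. Hence, if the extreme values are always compatible, some item is acceptable to all the statistics at once.

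\paragraph{Contributions.}
We introduce \emph{comparison variables}, which contain the relative rank variables of \citet{perez} as a special case, and prove the following results.

\begin{itemize}
\item A comparison variable breaks MEC, under any set of known preferences, if and only if its extreme realizations are attained, if and only if it has no conflict cycle (Theorem~\ref{theo:main}). This implies the acyclicity theorem, and it also identifies non-empty events of cyclic variable graphs (Corollary~\ref{cor:cyclic}).

\item The criterion is decidable in linear time for relative ranks, interleavings and Mann--Whitney statistics. It is coNP-complete already for counts of two comparisons (Theorem~\ref{theo:complexity}).

\item Every Bayesian network over a comparison variable without conflict cycles is induced by a ranking model that can be sampled and evaluated exactly in polynomial time (Proposition~\ref{prop:model}).

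\item We characterize the comparison variables whose events all have the same size, and those whose events are singletons (Theorem~\ref{theo:thin}).
\end{itemize}

The results stated in the main text are proved in Appendix~\ref{app:proofs}, using the lemmas of Appendix~\ref{app:events}.

\paragraph{Notation.}
Let $V$ be a set of $n\ge2$ items and let $\sS$ be the set of \emph{rankings}, the bijections $\sigma:V\to\{1,\dots,n\}$. Item $u$ \emph{precedes} $v$ if $\sigma(u)<\sigma(v)$. The \emph{ordering} of $\sigma$ is the list $[\sigma^{-1}(1),\dots,\sigma^{-1}(n)]$. A \emph{prefix} is a possibly empty list $\alpha$ of distinct items, and $R(\alpha)$ is the set of remaining items. We say that $\alpha$ \emph{extends into} $A\subseteq\sS$ if the ordering of some ranking in $A$ begins with $\alpha$.

A directed graph $D$ is a set of arcs $(u,v)$ between distinct items. Two opposite arcs count as a cycle. We write $D^{-1}$ for the reversed graph and $D[U]$ for the subgraph induced by $U$. A \emph{source} (\emph{sink}) of $D[U]$ is an item of $U$ with no entering (leaving) arc in $D[U]$. The set $\lin(D)$ consists of the rankings in which $u$ precedes $v$ for all $(u,v)\in D$. It is non-empty exactly when $D$ is acyclic, and $\lin(D\cup D')=\lin(D)\cap\lin(D')$.

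\section{Comparison variables}\label{sec:variables}

The rank of an item $v$ relative to a set $P$ can be read in two ways. It counts the items of $P$ that precede $v$, and it describes how $\{v\}$ is interleaved with $P$. Each reading leads to a larger family of statistics.

\begin{definition}[Count]\label{def:count}
Let $E$ be a non-empty acyclic directed graph, and let $E^\sigma=\{(u,v)\in E:\sigma(u)<\sigma(v)\}$. The \emph{count} of $E$ is $c_E(\sigma):=|E^\sigma|$, with state space $\{0,\dots,|E|\}$. Its \emph{poles} are the graphs $E$ and $E^{-1}$.
\end{definition}

Counts are graphical inversion numbers in the sense of \citet{foata}. Taking $E=A\times B$ for disjoint sets $A,B$ gives the Mann--Whitney statistic~\citep{mann}. Taking a complete acyclic graph on a subset of the items gives the Kendall distance to a fixed ranking of that subset.

\begin{definition}[Interleaving]\label{def:interleaving}
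Let $B_1,\dots,B_r$, with $r\ge2$, be disjoint non-empty sets of items, called \emph{blocks}. Their union $U$ is the \emph{scope}. The \emph{interleaving} of the blocks under $\sigma$ is the word obtained by listing $U$ in the order given by $\sigma$ and replacing each item by the index of its block. Its state space consists of all words with $|B_j|$ copies of each letter $j$. Its \emph{poles} are the $r!$ graphs
\[
\bigcup_{j<k}B_{\lambda(j)}\times B_{\lambda(k)},\qquad \lambda\text{ a permutation of }\{1,\dots,r\}.
\]
The interleaving \emph{separates} two items if they lie in two different blocks.
\end{definition}

Singleton blocks give the partial ranking of $U$, and two blocks give the interleaving of a riffle shuffle. The relative rank $r^v_P=1+c_{P\times\{v\}}$ is a relabeling of the interleaving of $P$ and $\{v\}$.

For both kinds of statistic and every pole $D$, the set $\lin(D)$ is exactly the set of rankings giving one particular value. We call these values \emph{extreme}. They are $0$ and $|E|$ for a count, and the words in which equal letters are consecutive for an interleaving.

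\begin{definition}[Comparison variable]\label{def:variable}
A \emph{comparison variable} is a vector $\X=(X_1,\dots,X_m)$ in which each component is a count or an interleaving. Its state space $\sX$ is the product of the state spaces of the components. For a realization $\x\in\sX$, we write
\[
\event{x_i}:=\{\sigma\in\sS:X_i(\sigma)=x_i\},\qquad \event{\x}:=\bigcap_{i=1}^m\event{x_i}.
\]
A realization is \emph{extreme} if all its entries are extreme. Given a directed graph $Q$ of known preferences, $\X$ \emph{breaks MEC under $Q$} if $\event{\x}\cap\lin(Q)\ne\varnothing$ for every $\x\in\sX$. We omit $Q$ when it is empty.
\end{definition}

A \emph{relative rank variable} (RRV) of \citet{perez} is given by a directed graph $\V$, the \emph{variable graph}. It has one component $r^v_{P_v}$ for each item $v$, where $P_v=\{u:(u,v)\in\V\}$. After dropping the constant components, those with $P_v=\varnothing$, it is a comparison variable up to relabeling of values.

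Acyclicity stops being sufficient as soon as an item has two reference sets. The arcs of $(r^2_{\{1\}},r^3_{\{1\}},r^3_{\{2\}})$ form an acyclic graph, but there are eight realizations and only six rankings. The obstruction is a cycle along which each component may choose its own direction.

\begin{definition}[Conflict cycle]\label{def:conflict}
A \emph{conflict cycle} of $\X$ under $Q$ is a cycle of arcs $(v_1,v_2),\dots,(v_\ell,v_1)$ through $\ell\ge2$ distinct items, in which each arc carries a label from $\{0,\dots,m\}$, such that:
\begin{itemize}
\item the arcs labeled $0$ belong to $Q$;
\item if $X_i=c_E$, the arcs labeled $i$ all belong to $E$ or all belong to $E^{-1}$;
\item if $X_i$ is an interleaving, at most one arc is labeled $i$, and $X_i$ separates its endpoints.
\end{itemize}
\end{definition}

Our main result states that there is no other obstruction.

\begin{theorem}[Breaking MEC]\label{theo:main}
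Let $\X$ be a comparison variable and let $Q$ be a directed graph. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\X$ breaks MEC under $Q$.
\item[(ii)] $\event{\x}\cap\lin(Q)\neq\varnothing$ for every extreme realization $\x$.
\item[(iii)] $\X$ has no conflict cycle under $Q$.
\item[(iv)] $Q$ is acyclic and, for every $\x\in\sX$, any prefix that extends into each of the sets $\lin(Q),\event{x_1},\dots,\event{x_m}$ also extends into their intersection.
\end{enumerate}
If they hold, then $m\le n-1$.
\end{theorem}

For counts, the equivalence of (i) and (ii) is a multidimensional intermediate value theorem. If rankings attain the $2^m$ corners of the box $\prod_i\{0,\dots,|E_i|\}$, they attain all of its points. Statement (iv) shows that the property survives the observation of a top-$t$ list: the realizations that remain possible still form a product set. Appendix~\ref{app:examples} gives examples, including variables that break MEC but admit no insertion order.

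The theorem also gives more in the setting of RRVs, since $Q$ can be used to fix some relative ranks at extreme values.

\begin{corollary}[Arbitrary variable graphs]\label{cor:cyclic}
Let $\X$ be the RRV of a variable graph $\V$, and let $F,L\subseteq V$ be disjoint. All the realizations with $x_v=1$ for $v\in F$ and $x_v=|P_v|+1$ for $v\in L$ have non-empty events if and only if every directed cycle of $\V$ meets both $F$ and $L$.
\end{corollary}

The case $F=L=\varnothing$ is Theorem~2.5 of \citet{perez}.

Statistics that weight their comparisons unequally may skip values, and exact targets can then be out of reach (Appendix~\ref{app:examples}). They can still be met simultaneously, with an error that depends on neither $n$ nor $m$.

\begin{proposition}[Monotone scores]\label{prop:scores}
Suppose that $(c_{E_1},\dots,c_{E_m})$ has no conflict cycle under $Q$. For each $i$, let $\phi_i$ be a real function on the subsets of $E_i$ such that $0\le\phi_i(K\cup\{e\})-\phi_i(K)\le W_i$ for all $K\subseteq E_i$ and $e\in E_i$. Then, for any targets $y_i\in[\phi_i(\varnothing),\phi_i(E_i)]$, there is $\sigma\in\lin(Q)$ with
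\[
|\phi_i(E_i^\sigma)-y_i|\le W_i/2,\qquad i=1,\dots,m.
\]
\end{proposition}

A single weighted comparison shows that the factor $1/2$ cannot be reduced. Integer-valued scores with $W_i=1$ attain integer targets exactly.

\section{Recognizing mutual exclusivity constraints}\label{sec:complexity}

By definition, breaking MEC asks for a ranking for each of exponentially many realizations. Theorem~\ref{theo:main} replaces this by the search for one cycle, and the cost of the search depends on the components. We call $c_E$ a \emph{block count} if $E$ is a pole of an interleaving and is given by the ordered list of its blocks. Relative ranks, Mann--Whitney statistics and Kendall distances on subsets are block counts. In this section $Q=\varnothing$.

\begin{theorem}[Complexity]\label{theo:complexity}
\leavevmode
\begin{enumerate}
\item[(a)] If all components are interleavings or block counts, with scopes $U_1,\dots,U_m$, then one can decide in time $\mathcal{O}(n+\sum_i|U_i|)$ whether $\X$ breaks MEC.
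\item[(b)] Deciding whether a comparison variable breaks MEC is coNP-complete, even when every component is a count of two arcs.
\item[(c)] Given an RRV and one realization $\x$, deciding whether $\event{\x}\ne\varnothing$ is NP-complete, even when the variable graph becomes acyclic after the deletion of one item.
\end{enumerate}
\end{theorem}

Part (c) refines the hardness result of \citet[Corollary~2.8]{borsik}. It shows that, unless $\mathrm{P}=\mathrm{NP}$, Corollary~\ref{cor:cyclic} cannot be completed to an efficient test for individual realizations.

\section{Comparison networks}\label{sec:networks}

Relative rank networks~\citep{perez} are Bayesian networks over RRVs with acyclic variable graphs. Theorem~\ref{theo:main} identifies exactly the comparison variables to which this construction carries over.

\begin{definition}[Comparison network]
A \emph{comparison network} under $Q$ consists of a comparison variable $\X$ with no conflict cycle under $Q$, a directed acyclic graph $\G$ on $\{1,\dots,m\}$, and a distribution $h(\x)=\prod_i h(x_i\mid\x_{\mathrm{pa}(i)})$ on $\sX$, where $\mathrm{pa}(i)$ is the set of parents of $i$ in $\G$.
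\end{definition}

If there is a conflict cycle, no strictly positive $h$ is the law of $\X$ under a ranking model supported on $\lin(Q)$. If there is none, every $h$ is such a law, and statement (iv) of Theorem~\ref{theo:main} supplies an explicit model. For $\sigma\in\lin(Q)$, put $\x=\X(\sigma)$ and let $\alpha$ list the first $t-1$ items of $\sigma$. Let $N_t(\sigma)$ be the set of $v\in R(\alpha)$ such that $\alpha v$ extends into each of $\lin(Q),\event{x_1},\dots,\event{x_m}$. Let $M$ be the sum of $n$, $|Q|$, the numbers of arcs of the counts and the sizes of the scopes of the interleavings.

\begin{proposition}[Exact sampling and likelihood]\label{prop:model}
Let $\X$ have no conflict cycle under $Q$, and let $h$ be any distribution on $\sX$. Then
\[
p(\sigma)=h(\X(\sigma))\prod_{t=1}^n\frac{1}{|N_t(\sigma)|},\qquad\sigma\in\lin(Q),
\]
is a distribution on $\lin(Q)$ under which $\X$ has law $h$. Sampling from $p$, or evaluating it, takes one such operation on $h$ and $\mathcal{O}(nM)$ further operations. Each set $\event{\x}\cap\lin(Q)$ can be enumerated with delay $\mathcal{O}(nM)$.
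\end{proposition}

Evaluating $p$ does not require counting the rankings in an event.

\section{Representing ranking models}\label{sec:representing}

Breaking MEC makes all events non-empty. Two stronger properties control their sizes.

\begin{definition}[Balanced and thin variables]
A comparison variable is \emph{balanced} if all the events $\event{\x}$, $\x\in\sX$, have the same size. It is \emph{thin} if they all have size one.
\end{definition}

Equivalently, $\X$ is balanced if its components are independent and uniform under a uniformly random ranking. It is thin if it is a bijection, so that distributions on $\sX$ are the same as ranking models.

We call $c_E$ a \emph{star count} if $E=P\times\{v\}$ or $E=\{v\}\times P$. In this section we identify a star count with the interleaving of $P$ and $\{v\}$, which has the same events.

\begin{definition}[Nested and hierarchical variables]
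A comparison variable is \emph{nested} if all its components are interleavings and, for any two components, either their scopes are disjoint or the scope of one lies within a block of the other. It is \emph{hierarchical} if it arises as follows from a rooted tree with leaf set $V$ whose internal nodes have at least two children: there is one component for each internal node, the interleaving of the leaf sets of its children.
\end{definition}

\begin{theorem}[Balanced and thin partitions]\label{theo:thin}
A comparison variable is balanced if and only if it is nested. It is thin if and only if it is hierarchical.
\end{theorem}

The sufficiency of these conditions is familiar from sequential ranks~\citep{renyi}, labeled forests~\citep{bjorner} and hierarchical riffle decompositions~\citep{huang}. The contribution here is their necessity. A hierarchical variable consists of relative ranks exactly when its tree is binary and every internal node has a leaf child. This is the case of complete acyclic variable graphs, characterized in Proposition~6.1 of \citet{perez}.

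It follows that the comparison networks with a thin variable and an empty graph $\G$ are precisely the hierarchical riffle-independent models, with multiway splits allowed. Repeated insertion models and riffle shuffle models are both of this form. In particular, a riffle shuffle model is a single comparison network, whereas its description by relative ranks intersects two network families \citep[Theorem~6.5]{perez}.

\section{Conclusions}

For arbitrary collections of counts and interleavings, the presence of mutual exclusivity constraints is decided by the extreme realizations, and therefore by one cycle condition. Acyclicity of the variable graph is the form this condition takes when each item has a single reference set.

When the condition holds, any Bayesian network over the statistics gives a ranking model with exact sampling and likelihood. Requiring events of equal size forces a nested structure, and requiring a lossless encoding forces a hierarchy. We have not studied how to select a comparison variable from data. The linear-time test of Theorem~\ref{theo:complexity} could serve in such a search in the way that the acyclicity test serves in structure learning.

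\clearpage
\appendix

\section{Examples of comparison variables}\label{app:examples}

\paragraph{Several reference sets.}
Let $V=\{1,\dots,5\}$ and $\X=(r^5_{\{1,2\}},r^5_{\{3,4\}},r^2_{\{1\}},r^4_{\{3\}})$. No pair is separated by two components, and the separated pairs form two triangles that share item $5$. Each triangle has two edges from the same component, so there is no conflict cycle and all $36$ realizations are attained. Every item lies in the scope of two components. Hence no item can be inserted last while affecting a single component.

\paragraph{Two Kendall distances.}
Let $\pi$ and $\tau$ be rankings at Kendall distance $d$, with $0<d<\binom n2$. Orient every pair according to $\pi$. Let $E_1$ contain the arcs on which $\tau$ agrees with $\pi$, and let $E_2$ contain the other $d$ arcs. The four extreme realizations of $(c_{E_1},c_{E_2})$ are attained by $\pi$, $\tau$ and their reversals, so this variable breaks MEC. The distances from $\sigma$ to $\pi$ and $\tau$ are $a+b$ and $a+d-b$, where $a=|E_1|-c_{E_1}(\sigma)$ and $b=d-c_{E_2}(\sigma)$. Thus all integers $0\le a\le\binom n2-d$ and $0\le b\le d$ occur together. Table~\ref{tab:kendall} shows an instance.

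\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
 & $c_{E_2}=0$ & $c_{E_2}=1$ & $c_{E_2}=2$ & $c_{E_2}=3$\\ \hline
$c_{E_1}=0$ & $[4,3,2,1]$ & $[4,3,1,2]$ & $[3,4,1,2]$ & $[3,1,4,2]$\\
$c_{E_1}=1$ & $[4,2,3,1]$ & $[4,1,3,2]$ & $[1,4,3,2]$ & $[1,3,4,2]$\\
$c_{E_1}=2$ & $[4,2,1,3]$ & $[4,1,2,3]$ & $[1,4,2,3]$ & $[1,3,2,4]$\\
$c_{E_1}=3$ & $[2,4,1,3]$ & $[2,1,4,3]$ & $[1,2,4,3]$ & $[1,2,3,4]$
\end{tabular}
\caption{One ordering from each event when $\pi$ and $\tau$ have orderings $[1,2,3,4]$ and $[2,4,1,3]$. Here $E_1=\{(1,3),(2,3),(2,4)\}$ and $E_2=\{(1,2),(1,4),(3,4)\}$. Both graphs connect all four items, so every split of $V$ is crossed by arcs of both components.}
\label{tab:kendall}
\end{table}

\paragraph{Limits of the extreme-value criterion.}
On three items, let $Y=c_{\{(1,3)\}}+2c_{\{(2,3)\}}$ and $Z=c_{\{(1,2)\}}$. The statistic $Y$ takes four values, and all the pairs in $\{0,3\}\times\{0,1\}$ are attained by $(Y,Z)$. Six rankings cannot attain all eight pairs of values, so the exact statement fails for weighted counts.

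It also fails if pairwise comparisons are replaced by the signs of arbitrary linear forms. For $(s,t)\in\mathbb{R}^2$, count the positive forms among $2s\pm t$ and among $2t\pm s$. The points $(\pm1,\pm1)$ attain the four extreme pairs of counts. However, the four lines bound only eight open regions, and there are nine pairs of counts.

\section{Generating the events}\label{app:events}

Algorithm~\ref{alg:event} builds an ordering from its first item to its last. It consults the components separately and never revises a choice. The lemmas of this appendix show that it cannot get stuck.

\begin{algorithm}[H]
\caption{Drawing a ranking from an event}
\label{alg:event}
\textbf{Input:} A comparison variable $\X$ with no conflict cycle under $Q$, and a realization $\x$

\textbf{Output:} A ranking in $\event{\x}\cap\lin(Q)$
\begin{algorithmic}[1]
\STATE $\alpha\gets$ the empty prefix
\FOR{$t=1,\dots,n$}
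\STATE $N\gets\{v\in R(\alpha):\alpha v\text{ extends into each of }\lin(Q),\event{x_1},\dots,\event{x_m}\}$
\STATE Draw $v$ uniformly from $N$ and set $\alpha\gets\alpha v$
\ENDFOR
\RETURN the ranking with ordering $\alpha$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Steering]\label{def:steering}
A set $A\subseteq\sS$ is \emph{steered} by a family $\D$ of directed graphs if the following holds. For every prefix $\alpha$ that extends into $A$ and has $R(\alpha)\neq\varnothing$, there is $D\in\D$ such that $\alpha v$ extends into $A$ for \emph{every} source $v$ of $D[R(\alpha)]$.
\end{definition}

\begin{lemma}[Common extension]\label{lemma:common}
Let $A_0,\dots,A_m$ be steered by $\D_0,\dots,\D_m$, respectively. Suppose that $D_0\cup\dots\cup D_m$ is acyclic for all choices of $D_i\in\D_i$. Then any prefix that extends into each $A_i$ extends into $A_0\cap\dots\cap A_m$.
\end{lemma}

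\begin{proof}
Let $\alpha$ be such a prefix and put $R=R(\alpha)$. We use induction on $|R|$. If $R=\varnothing$, then $\alpha$ is the ordering of a ranking that lies in every $A_i$. Otherwise, choose $D_i\in\D_i$ for $A_i$ and $\alpha$ as in Definition~\ref{def:steering}. The acyclic graph $(D_0\cup\dots\cup D_m)[R]$ has a source $v$, and $v$ is a source of every $D_i[R]$. Hence $\alpha v$ extends into each $A_i$, and the induction hypothesis applies to $\alpha v$.
\end{proof}

The next lemma is the main step. It shows that two poles suffice to steer every intermediate value of a count.

\begin{lemma}[Steering counts and scores]\label{lemma:count}
Let $E$ be a non-empty acyclic directed graph. Let $\phi$ be a real function on its subsets with $0\le\phi(K\cup\{e\})-\phi(K)\le W$ for all $K\subseteq E$ and $e\in E$. For every $y\in[\phi(\varnothing),\phi(E)]$, the set
\[
A=\{\sigma\in\sS:|\phi(E^\sigma)-y|\le W/2\}
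\]
is non-empty and is steered by $\{E,E^{-1}\}$. In particular, this holds for $\{\sigma:c_E(\sigma)=k\}$ whenever $k\in\{0,\dots,|E|\}$.
\end{lemma}

\begin{proof}
Let $\alpha$ be a prefix and put $R=R(\alpha)$. The prefix determines the order of every pair that has an item outside $R$. Let $K$ be the set of arcs $(u,v)\in E\setminus E[R]$ for which it makes $u$ precede $v$, and define
\[
a(\alpha)=\phi(K),\qquad b(\alpha)=\phi(K\cup E[R]).
\]

\emph{i) The prefix $\alpha$ extends into $A$ if and only if}
\begin{equation}
a(\alpha)\le y+W/2\qquad\text{and}\qquad b(\alpha)\ge y-W/2.\label{eq:test}
\end{equation}
Every completion $\sigma$ of $\alpha$ satisfies $K\subseteq E^\sigma\subseteq K\cup E[R]$, so Eq.~\ref{eq:test} is necessary. Suppose that it holds. Listing $R$ in a topological order of $E[R]$ gives a completion with score $b(\alpha)$, and the reverse order gives score $a(\alpha)$. Pass from the latter completion to the former by swaps of adjacent items of $R$. A swap adds or removes at most one arc of $E^\sigma$, so it changes the score by at most $W$. Consider the first completion in this sequence with score at least $y-W/2$. Either its score is $a(\alpha)$, or its predecessor has score below $y-W/2$. In both cases its score is at most $y+W/2$, and it lies in $A$.

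The empty prefix satisfies Eq.~\ref{eq:test}, so $A\ne\varnothing$.

\emph{ii) The set $A$ is steered by $\{E,E^{-1}\}$.}
Let $\alpha$ satisfy Eq.~\ref{eq:test}, with $R\ne\varnothing$. For $v\in R$, let $\Out(v)$ and $\In(v)$ be the sets of arcs of $E[R]$ leaving and entering $v$. Then
\begin{equation}
a(\alpha v)=\phi\big(K\cup\Out(v)\big),\qquad b(\alpha v)=\phi\big(K\cup(E[R]\setminus\In(v))\big).\label{eq:update}
\end{equation}
Thus appending a source of $E[R]$ preserves $b$, and appending a sink preserves $a$.

Suppose that neither $E$ nor $E^{-1}$ meets the requirement of Definition~\ref{def:steering} at $\alpha$. Then there are a source $u$ and a sink $v$ of $E[R]$ such that both $\alpha u$ and $\alpha v$ violate Eq.~\ref{eq:test}. Necessarily
\[
a(\alpha u)>y+W/2\qquad\text{and}\qquad b(\alpha v)<y-W/2.
\]
Put $K_1=K\cup\Out(u)$ and $K_2=K\cup(E[R]\setminus\In(v))$. The two inequalities give $\phi(K_1)>\phi(K_2)+W$. An arc of $K_1\setminus K_2$ leaves $u$ and enters $v$, so there is at most one such arc. Therefore $\phi(K_1)\le\phi(K_1\cup K_2)\le\phi(K_2)+W$, a contradiction.

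The last assertion of the lemma is the case $\phi(K)=|K|$, $W=1$ and $y=k$.
\end{proof}

\begin{lemma}[Steering interleavings and preferences]\label{lemma:interleaving}
The event of any word in the state space of an interleaving is non-empty and is steered by the poles of the interleaving. For any acyclic $Q$, the set $\lin(Q)$ is steered by $\{Q\}$.
\end{lemma}

\begin{proof}
Let the blocks be $B_1,\dots,B_r$, with scope $U$, and let $x$ be a word in the state space. A prefix $\alpha$ extends into $\event{x}$ if and only if the block indices of its items in $U$ spell an initial segment of $x$. Indeed, the rest of $x$ then has as many copies of each letter as there are remaining items in that block. In particular, $\event{x}\neq\varnothing$.

Let $\alpha$ extend into $\event{x}$ and put $R=R(\alpha)$. If $U\cap R=\varnothing$, any remaining item can be appended and any pole will do. Otherwise, let $j$ be the next letter of $x$, so that $B_j\cap R\ne\varnothing$. Take a pole $D$ in which $B_j$ comes first. The sources of $D[R]$ are the items of $(B_j\cap R)\cup(R\setminus U)$, and each of them can be appended.

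Finally, let $\alpha$ begin the ordering of some $\sigma\in\lin(Q)$, and let $v$ be a source of $Q[R(\alpha)]$. Moving $v$ to the position just after $\alpha$ violates no arc of $Q$, so $\alpha v$ extends into $\lin(Q)$.
\end{proof}

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{theo:main} (Breaking MEC)}

\begin{proof}
An extreme realization corresponds to a choice of one pole $D_i$ for each component, and its event is $\lin(D_1\cup\dots\cup D_m)$. Hence (ii) is equivalent to the condition
\begin{equation}
Q\cup D_1\cup\dots\cup D_m\text{ is acyclic for every choice of poles.}\label{eq:poles}
\end{equation}

\emph{(i) implies (ii).} This is immediate.

\emph{(ii) implies (iv).} By Eq.~\ref{eq:poles}, $Q$ is acyclic. By Lemmas~\ref{lemma:count} and~\ref{lemma:interleaving}, $\lin(Q)$ is steered by $\{Q\}$ and each $\event{x_i}$ is steered by the poles of $X_i$. Eq.~\ref{eq:poles} is then the hypothesis of Lemma~\ref{lemma:common}, which gives (iv).

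\emph{(iv) implies (i).} The set $\lin(Q)$ is non-empty because $Q$ is acyclic, and each $\event{x_i}$ is non-empty by the same two lemmas. Apply (iv) to the empty prefix.

\emph{(ii) implies (iii).} In a conflict cycle, the arcs with a given label $i\ge1$ lie in a single pole of $X_i$. Choosing these poles contradicts Eq.~\ref{eq:poles}.

\emph{(iii) implies (ii).} Suppose that Eq.~\ref{eq:poles} fails for the poles $D_1,\dots,D_m$, and put $D_0=Q$. Let $C$ be a shortest directed cycle of $D_0\cup\dots\cup D_m$. Label each arc of $C$ with the index of a graph that contains it. The labeled cycle is a conflict cycle unless two distinct arcs $(a,b)$ and $(c,d)$ carry the label $i$ of the same interleaving.

Suppose that this happens. Let $f(v)$ be the position of the block of $v$ in the pole $D_i$, so that $f(a)<f(b)$ and $f(c)<f(d)$. Then $f(a)<f(d)$ or $f(c)<f(b)$, because otherwise
\[
f(a)\ge f(d)>f(c)\ge f(b)>f(a).
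\]
By symmetry, assume $f(a)<f(d)$, so that $(a,d)\in D_i$. The part of $C$ from $a$ to $d$ contains both $(a,b)$ and $(c,d)$. Replacing it by $(a,d)$ gives a shorter directed cycle, a contradiction. Hence $C$ is a conflict cycle.

\emph{The bound on $m$.} Choose one arc from a pole of each component and ignore directions. If $m\ge n$, the resulting multigraph contains a cycle. Its edges come from distinct components, so it is a conflict cycle.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cyclic} (Arbitrary variable graphs)}

\begin{proof}
For disjoint sets $S,T\subseteq V$, define
\[
D_{S,T}=\bigcup_{v\in S}(\{v\}\times P_v)\ \cup\ \bigcup_{v\in T}(P_v\times\{v\}).
\]
The prescribed values on $F$ and $L$ hold exactly on $\lin(Q)$, where $Q=D_{F,L}$. We apply Theorem~\ref{theo:main} under $Q$ to the counts $c_{P_v\times\{v\}}$ with $v\notin F\cup L$ and $P_v\ne\varnothing$. By Eq.~\ref{eq:poles}, all the realizations in the statement have non-empty events if and only if $D_{S,T}$ is acyclic whenever $S\supseteq F$ and $T\supseteq L$ are complementary.

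For such $S$ and $T$, no arc of $D_{S,T}$ goes from $T$ to $S$. Every directed cycle therefore lies within $S$ or within $T$. Moreover, $D_{S,T}[S]=\V[S]^{-1}$ and $D_{S,T}[T]=\V[T]$. The largest possible $S$ is $V\setminus L$, and the largest possible $T$ is $V\setminus F$. Thus the condition holds if and only if both $\V[V\setminus L]$ and $\V[V\setminus F]$ are acyclic.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scores} (Monotone scores)}

\begin{proof}
By Theorem~\ref{theo:main}, Eq.~\ref{eq:poles} holds. By Lemma~\ref{lemma:count}, each set $A_i=\{\sigma:|\phi_i(E_i^\sigma)-y_i|\le W_i/2\}$ is non-empty and is steered by $\{E_i,E_i^{-1}\}$. The set $A_0=\lin(Q)$ is non-empty and is steered by $\{Q\}$. Apply Lemma~\ref{lemma:common} to the empty prefix.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:complexity} (Complexity)}

A cycle in an edge-colored undirected graph is \emph{properly colored} if consecutive edges have different colors. We use the following result \citep[Theorem~3.7]{nguyen}: whether an edge-colored graph has a properly colored cycle can be decided in linear time. A polynomial bound already follows from the theorem of \citet{yeo}.

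\begin{proof}
\emph{Part (a).} Replace each block count by the interleaving of its blocks. A conflict cycle of the new variable is a conflict cycle of the old one. Conversely, every pole of a block count is a pole of its interleaving, so Eq.~\ref{eq:poles} for the new variable implies Eq.~\ref{eq:poles} for the old one. By Theorem~\ref{theo:main}, the answer is unchanged, and we may assume that all components are interleavings.

Build an undirected graph $H$ with a node for each item, a node for each component, and a node for each block of each component. Join each block node to its items, using one color specific to that block node. Join it also to its component, using a color that appears nowhere else. The size of $H$ is $\mathcal{O}(n+\sum_i|U_i|)$.

The edges at an item node or a component node have distinct colors. Hence a cycle of $H$ is properly colored if and only if, at each of its block nodes, it uses the edge to the component. Such a cycle is a concatenation of segments of the form
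\[
\text{item},\quad\text{block},\quad\text{component},\quad\text{another block of that component},\quad\text{item}.
\]
The component of a segment separates its two end items, so there are at least two segments, and no component occurs twice. Replacing each segment by an arc labeled with its component gives a conflict cycle. Every conflict cycle arises in this way. The claim follows from Theorem~\ref{theo:main} and the cited algorithm.

\emph{Part (b).} A conflict cycle certifies that MEC is not broken, so the problem is in coNP. For hardness we reduce from 3-SAT, in the style of the reduction of \citet{gabow} for paths with forbidden pairs. Take a formula with $q\ge3$ clauses, each with three literals on distinct variables. Call two literal occurrences \emph{related} if they lie in the same clause or are complementary.

Create items $z_1,\dots,z_q$ and put $z_0=z_q$. For each occurrence $o$ in clause $j$, create a path from $z_{j-1}$ to $z_j$ through new internal items, with one edge $e(o,o')$ for each occurrence $o'$ related to $o$. We call the direction from $z_{j-1}$ to $z_j$ \emph{forward}. Each path has at least two edges, so the resulting graph $G$ is simple. For each related pair $\{o,o'\}$, create one count on the two edges $e(o,o')$ and $e(o',o)$. Orient both forward if $o$ and $o'$ lie in the same clause. Orient one forward and the other backward if they are complementary.

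Each edge of $G$ belongs to exactly one count, so a conflict cycle has length at least three and is a cycle of $G$. The cycles of $G$ are of two types.

A cycle of the first type consists of the paths of two occurrences $o,o'$ in one clause. It traverses one path forward and the other backward. It therefore follows one arc of the count of $\{o,o'\}$ and opposes the other, and it is not a conflict cycle.

A cycle of the second type selects one occurrence from every clause and traverses all their paths in the same direction. It contains both edges of a count exactly when the count belongs to two selected complementary occurrences. In that case it follows one of the two arcs and opposes the other. Hence it is a conflict cycle if and only if no two selected occurrences are complementary.

Thus a conflict cycle exists if and only if the formula is satisfiable.

\emph{Part (c).} A ranking in $\event{\x}$ is a certificate, so the problem is in NP. For hardness we adapt the reduction from independent set of \citet[Theorem~2.5]{borsik}. Let $G$ be a graph and let $k\ge1$ be at most its number of vertices. The items are the vertices of $G$, an extra item $z$, and $k+1$ copies of each edge of $G$. The reference sets and the realization are as follows.
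\begin{itemize}
\item A vertex $u$ has $P_u=\varnothing$ and $x_u=1$.
\item A copy $e$ of the edge $\{u,v\}$ has $P_e=\{u,v,z\}$ and $x_e=3$.
\item The item $z$ has $P_z=V\setminus\{z\}$ and $x_z=k+1$.
\end{itemize}
Deleting $z$ leaves an acyclic variable graph.

In any ranking of $\event{\x}$, exactly $k$ items precede $z$. A copy of $\{u,v\}$ lies between the second and the third of $u,v,z$, so it precedes $z$ if and only if both $u$ and $v$ do. If one copy preceded $z$, all $k+1$ copies would, which is impossible. Hence the $k$ items preceding $z$ are vertices and form an independent set.

Conversely, list an independent set of size $k$, then $z$, then the other vertices. Insert each copy of an edge $\{u,v\}$ immediately after the second of $u,v,z$. Since $z$ is the first or the second of these three items, every copy comes after $z$. The resulting ranking lies in $\event{\x}$.
\end{proof}

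\subsection{Proof of Proposition~\ref{prop:model} (Exact sampling and likelihood)}

\begin{proof}
Fix $\x$ and put $A=\event{\x}\cap\lin(Q)$. By Theorem~\ref{theo:main}, $A$ is non-empty, and the set $N$ in Algorithm~\ref{alg:event} consists exactly of the items $v$ for which $\alpha v$ extends into $A$. By induction on $t$, the set $N$ is never empty. The algorithm therefore outputs a ranking of $A$, and it outputs a given $\sigma\in A$ with probability $\prod_t|N_t(\sigma)|^{-1}$. Drawing $\x$ from $h$ and then running the algorithm produces a ranking with law $p$ and with $\X(\sigma)=\x$.

The set $N$ can be computed in $\mathcal{O}(M)$ operations by discarding items from $R=R(\alpha)$. The graph $Q$ discards the items that are not sources of $Q[R]$. An interleaving discards the remaining items of its scope outside the block named by the next letter. A count $c_E$ can discard only items incident to $E[R]$, and by Eqs.~\ref{eq:test} and~\ref{eq:update} the test depends only on $a(\alpha)$, $b(\alpha)$ and the degrees in $E[R]$. Sampling and evaluation each require $n$ such computations.

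For the enumeration, traverse the tree of prefixes that extend into $A$ in depth-first order. The tree has depth $n$ and its leaves are the rankings of $A$, so the delay is $\mathcal{O}(nM)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:thin} (Balanced and thin partitions)}

We first prove two lemmas about a uniformly random ranking.

\begin{lemma}[Uniform counts]\label{lemma:uniform}
If $c_E$ is uniformly distributed on $\{0,\dots,|E|\}$, then it is a star count.
\end{lemma}

\begin{proof}
Put $k=|E|$. The count is a sum of $k$ indicators, each of variance $1/4$. The indicators of two distinct arcs have covariance $1/12$ if the arcs have the same head or the same tail, $-1/12$ if they form a directed path, and $0$ if they are disjoint. Hence
\[
\Var(c_E)\le\frac k4+\frac{k(k-1)}{12}=\frac{k(k+2)}{12}.
\]
The right side is the variance of the uniform distribution on $\{0,\dots,k\}$, so every two arcs have the same head or the same tail. If two arcs have the same head, their tails differ, and every other arc must have that head too. Otherwise, all arcs have the same tail.
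\end{proof}

\begin{lemma}[Independent interleavings]\label{lemma:independent}
If two interleavings are independent, then their scopes are disjoint or the scope of one lies within a block of the other.
\end{lemma}

\begin{proof}
Let the interleavings be $Y$ and $Z$, with scopes $U$ and $U'$, and suppose that $I=U\cap U'$ is non-empty.

\emph{i) The set $I$ lies within a block of $Y$ or a block of $Z$.}
No pair of items is separated by both interleavings. Otherwise, an extreme value of $Y$ and an extreme value of $Z$ would order the pair in opposite ways, giving two disjoint events of positive probability. Suppose that $Y$ separates two items $u,v\in I$. Then $u$ and $v$ share a block of $Z$. Any other item of $I$ is separated by $Y$ from $u$ or from $v$, so it lies in that block as well.

Exchanging $Y$ and $Z$ if necessary, we may assume that $I\subseteq B$ for a block $B$ of $Y$. It suffices to prove that $I=U'$. Suppose instead that $t:=|I|<|U'|$.

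\emph{ii) Two words of $Z$.}
The pairs separated by $Z$ form a connected graph on $U'$, so $Z$ separates some $u\in I$ from some $v\in U'\setminus I$. Let $\rho_0$ be an ordering of $U'$ that lists $I$ first, with $u$ in position $t$ and $v$ in position $t+1$. Let $z$ be its word, and let $z'$ be obtained from $z$ by swapping positions $t$ and $t+1$. The same swap gives a bijection $\rho\mapsto\rho'$ from the orderings of $U'$ with word $z$ to those with word $z'$.

Let $\ell(\rho)\ge t$ be the last position occupied by an item of $I$ in $\rho$. We have $\ell(\rho')\ne t$, because the first $t$ letters of $z'$ contain too few copies of the letter of $u$ to account for $I$. Consequently, $\ell(\rho')=t+1$ if $\ell(\rho)\le t+1$, and $\ell(\rho')=\ell(\rho)$ otherwise. Thus $\ell(\rho')\ge\ell(\rho)$ for every $\rho$ with word $z$, and the inequality is strict for $\rho_0$.

\emph{iii) An event of $Y$ that distinguishes the two words.}
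Let $A$ be the event that all items of $B$ precede all items of $U\setminus B$. It is determined by $Y$. Generate the ranking by sorting independent uniform variables $\xi_w\in[0,1]$, $w\in V$, in increasing order. Since $U\cap U'=I\subseteq B$, the probability of $A$ given $(\xi_w)_{w\in U'}$ is $\psi(\max_{w\in I}\xi_w)$, where
\[
\psi(s)=\Pr\Big[\max\big(\{s\}\cup\{\xi_w:w\in B\setminus I\}\big)<\min_{w\in U\setminus B}\xi_w\Big].
\]
The function $\psi$ is strictly decreasing on $[0,1]$ because $U\setminus B\neq\varnothing$. Let $\xi_{(1)}<\dots<\xi_{(|U'|)}$ be the order statistics of $(\xi_w)_{w\in U'}$. They are independent of the ordering $\rho$ of $U'$, so
\[
\Pr[A\mid\rho]=\mathbb{E}\,\psi\big(\xi_{(\ell(\rho))}\big),
\]
which is strictly decreasing in $\ell(\rho)$. Averaging over $\rho$ and using ii), we obtain $\Pr[A\mid Z=z]>\Pr[A\mid Z=z']$. This contradicts independence.
\end{proof}

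We now prove Theorem~\ref{theo:thin}.

\begin{proof}
\emph{i) A balanced variable is nested.}
Under a uniformly random ranking, its components are uniform and independent. By Lemma~\ref{lemma:uniform}, all its counts are star counts, which we identify with interleavings. Lemma~\ref{lemma:independent} then applies to every pair of components.

\emph{ii) A nested variable is balanced.}
We use induction on $m$, the case $m=0$ being trivial. Let $X_m$ have a scope $U$ of smallest size. Every other component either has a scope disjoint from $U$ or has a block containing $U$. Permuting the items of $U$ among their positions therefore preserves $X_1,\dots,X_{m-1}$. Within each orbit of this action, all words of $X_m$ occur equally often. Hence $X_m$ splits each event of $(X_1,\dots,X_{m-1})$ into equal parts, one for each word, and the induction hypothesis completes the argument.

\emph{iii) A hierarchical variable is thin.}
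It is nested, and hence balanced. An interleaving with scope $U$ and blocks $B_j$ has $|U|!/\prod_j|B_j|!$ states. The product of these numbers over the internal nodes of the tree telescopes to $n!$, so every event has size one.

\emph{iv) A thin variable is hierarchical.}
It is nested by i). Every pair of items is separated by some component. Otherwise, swapping the two items in a ranking where they are adjacent would leave the realization unchanged.

Let $T$ be either $V$ or a block with at least two items. We claim that $T$ is the scope of a component. First, any component $X_j$ that separates two items of $T$ has its scope inside $T$. This is clear for $T=V$. If $T$ is a block of $X_i$, then $j\ne i$, the two scopes meet, and the scope of $X_i$ does not lie within a block of $X_j$. So the scope of $X_j$ lies within a block of $X_i$, which must be $T$.

In particular, some scope is contained in $T$. Let $U$ be a maximal one. If there were items $u\in U$ and $v\in T\setminus U$, a component separating them would have a scope inside $T$ that meets $U$ without being contained in it. By nestedness, that scope would strictly contain $U$, contrary to maximality. Hence $U=T$.

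Applying the claim to $V$, and then repeatedly to the blocks obtained, we find a hierarchical variable among the components of $\X$. By iii), it already has $n!$ states. Since $|\sX|=n!$ and every component has at least two states, $\X$ has no further components.
\end{proof}

\end{document}
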